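# Small factored space models: Upper and lower bounds for representing Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Garrabrant et al. translate a directed acyclic graph (DAG) $G$ into a single factored space model whose product distributions induce exactly the Bayesian networks on $G$. If every node has $q$ values and the maximum in-degree is $d$, a point of their space takes $\Theta(q^d\log q)$ bits. We ask how many bits the best such model needs, for fixed $G$ and growing $q$. We define a rational number $\kappa(G)\le d$ and construct a model with $O(q^{\kappa(G)}\log q)$ bits that still preserves d-separation and the ancestor relation. Up to polylogarithmic factors, every model needs $q^{\kappa(G)/2}$ bits, and $q^{\kappa(G)}$ bits if $G$ is transitive. This determines the optimal exponent for all transitive DAGs, and determines it within a factor of two for all DAGs. Finally, we show that the optimal exponent for the Markov chain on four nodes is $2/3$, whereas it is $1$ if the number of factors is bounded.

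## 1 Introduction

A factored space model (FSM) describes random variables as functions on a product $\Omega$ of independent factors. Garrabrant et al. [1] propose FSMs as an alternative to causal graphs. In support of this, they build from every DAG an FSM that has the same distributions, the same independences and the same temporal order [1, Propositions 5.4–5.6].

This translation is expensive. A point of $\Omega$ records what every node would do under every assignment to its parents. With $q$ values per node,

$$\log_2|\Omega|=\sum_v q^{|\mathrm{pa}(v)|}\log_2 q, \tag{1}$$

although an observation of all $n$ nodes has only $n\log_2q$ bits.

It is not clear how much of this is necessary. An FSM need not compute a node from its parents, and a factor need not belong to any one node. We show that this freedom gives large savings, and we prove limits on them. Throughout, the graph is fixed, $q$ grows, and one model must induce exactly the distributions of the graph. We have three results.

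1. **A smaller construction.** The exponent in (1) can be lowered to a fractional covering number $\kappa(G)$, while keeping all three properties of the original translation (Proposition 4.3).
2. **Lower bounds for arbitrary FSMs.** No model has exponent below $\kappa(G)/2$. For transitive DAGs, in which every ancestor of a node is one of its parents, no model has exponent below $\kappa(G)$ (Theorem 5.1). Consequently, $|\Omega|$ can be polynomial in $q$ only if $G$ is a disjoint union of complete DAGs.
3. **Many factors can beat few.** The four-node Markov chain has optimal exponent $2/3$, but exponent $1$ among models with a bounded number of factors (Theorem 6.1).

| Graph | Exponent in (1) | Optimal exponent |
|---|---|---|
| Any DAG with maximum in-degree $d$ | $d$ | between $\kappa/2$ and $\kappa$ |
| Any transitive DAG | $d$ | $\kappa$ |
| Naive Bayes with $l$ features | $1$ | $1-1/l$ |
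| $k$ roots, each a parent of the same $l$ leaves | $k$ | $k-1/\lceil l/k\rceil$ |
| Markov chain on four nodes | $1$ | $2/3$ |
| Markov chain of order $d$ on $n>d$ nodes | $d$ | between $d-\frac{d}{n-d}$ and $d$ |

*Table 1: Exponents of $q$ in $\log|\Omega|$. The last row shows that the exponent in (1) is nearly optimal for long chains.*

**Overview.** Section 2 reviews earlier work, and Section 3 gives a first example. Section 4 contains the definitions and the construction. Section 5 proves the lower bounds, Section 6 treats the four-node chain, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related work

### 2.1 Factored spaces

FSMs originate in Garrabrant's finite factored sets [2], and Mayer [3] extends structural independence to general probability spaces. We use the soundness and completeness theorem of [1, 2] as a tool. Our blocks of an event correspond to the irreducible factors of its characteristic polynomial in [2]. We are not aware of an earlier study of the smallest FSM of a graph.

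### 2.2 Cardinalities of background variables

The construction behind (1) is a form of the response functions of Balke and Pearl [4]. Zhang, Tian and Bareinboim [5] extend response functions to arbitrary causal diagrams. Without confounding, their cardinalities also give (1).

Rosset, Gisin and Wolfe [6] obtain polynomial cardinalities by letting the mechanisms depend on the target distribution. In an FSM of a graph the functions are fixed, and only the distributions of the factors vary. Evans [7] studies which graphs with hidden variables have the distributions of a DAG. We ask a quantitative question about a class of models that need not come from any such graph.

### 2.3 Techniques

Our construction uses the equivalence of mixed and behavior strategies under perfect recall [8]. It also builds on the fact that a reduced strategy in a balanced alternating game tree involves about the square root of the number of leaves; see [9].

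The lower bound extends the counting argument for universal graphs [10], and it uses an estimate in the style of rejection sampling [11]. Section 6 uses multiple-choice hash tables [12].

## 3 Response functions are not optimal

Consider $X\leftarrow Y\to Z$, where $q$ is a square. Write $Y=(Y_1,Y_2)$, with $\sqrt q$ values for each digit. We use two factors.

- The first holds a value $y_1$ and a table $y_2\mapsto x$.
- The second holds a table $y_1\mapsto(y_2,z)$.

To evaluate the model, read $y_1$, look up $(y_2,z)$, and then look up $x$.

The outcome is $(x,y,z)$ exactly when the first factor satisfies a condition on $(x,y)$ and the second satisfies a condition on $(y,z)$. Hence every product distribution makes $X$ and $Z$ independent given $Y$. Conversely, every distribution with this independence is obtained by filling the tables from its conditional distributions.

This model has $O(\sqrt q\log q)$ bits, compared with $\Theta(q\log q)$ in (1). Each factor chooses half of $Y$, so it has to prepare responses only to the other half.

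## 4 Small factored space models

**Notation.** Let $G$ be a DAG on $V=[n]=\{1,\dots,n\}$, numbered in topological order, and let $[0]=\varnothing$. Every node takes values in $[q]$, where $q\ge2$. The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Implied constants depend only on $G$. We write $f\lesssim g$ if $f\le g\cdot(\log q)^{O(1)}$ for all large $q$.

### 4.1 Representations

A *factored space* is a finite product $\Omega=\prod_{i\in I}\Omega_i$ of finite sets. For $E\subseteq\Omega$ and $J\subseteq I$, let $E_J$ be the projection of $E$ to the coordinates in $J$. The set $J$ *disintegrates* $E$ if $E=E_J\times E_{I\setminus J}$. We use two facts from [1].

- **Histories** [1, Lemmas A.1 and 4.7]. The sets that disintegrate $E$ are closed under union and intersection. For each variable $Y$, there is a least such set $J$ for which $Y$ is a function of $\omega_J$ on $E$. It is the *history* $\mathcal H(Y\mid E)$. In particular, $\mathcal H(Y)=\mathcal H(Y\mid\Omega)$ is the set of factors on which $Y$ depends.
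- **Structural independence** [1, Theorem 6.2]. Variables $Y,Y'$ are independent given $Z$ under all product distributions if and only if $\mathcal H(Y\mid Z=z)\cap\mathcal H(Y'\mid Z=z)=\varnothing$ for all $z$.

**Definition 4.1 (Representation).** A factored space $\Omega$ with a map $X\colon\Omega\to[q]^V$ *represents* $G$ if the laws of $X$ under product distributions are exactly the distributions that factorize over $G$. Let $b(G,q)$ be the minimum of $\log_2|\Omega|$ over all representations.

In any representation, structural independence among disjoint sets of nodes coincides with d-separation. This follows from the second fact and from the soundness and completeness of d-separation [13]. Also, $X$ is onto, because point masses factorize over $G$.

### 4.2 Allocations

Write $u\prec v$ if $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$. This is a strict partial order, and it is the ancestor relation when $G$ is transitive. A *chain* is a nonempty set $C\subseteq V$ that is totally ordered by $\prec$. We write $\mathrm{fa}(C)$ for the family of its last node.

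**Definition 4.2 (Allocation).** An *allocation* is a finite list of chains that cover $V$, together with *shares* $w_{C,v}\ge0$ for $v\in C$, such that $\sum_{C\ni v}w_{C,v}\le1$ for every $v$. The *cost* of a chain is

$$|\mathrm{fa}(C)|-\sum_{v\in C}w_{C,v}.$$

Let $\kappa(G)$ be the minimum, over all allocations, of the largest cost of a chain.

Repeated chains can be merged. Hence $\kappa(G)$ is the least of finitely many values of linear programs, and it is rational. Singleton chains show that $\kappa(G)$ is at most the maximum in-degree.

For example, suppose that $k$ roots are the parents of each of $l$ leaves. A chain through a leaf contains at most one root and no other leaf. The best allocation spreads the leaves evenly over the roots, so $\kappa=k-1/\lceil l/k\rceil$.

### 4.3 The construction

**Proposition 4.3 (Upper bound).** *Every DAG $G$ has a representation with $O(1)$ factors and $\log_2|\Omega|=O(q^{\kappa(G)}\log q)$ in which, for distinct nodes $u$ and $v$, we have $\mathcal H(X_u)\subsetneq\mathcal H(X_v)$ if and only if $u$ is an ancestor of $v$.*

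Each chain becomes a factor that chooses a fraction $w_{C,v}$ of the digits of $X_v$. Its cost measures the digits that it must respond to and does not choose. The proof is in Appendix A.

## 5 Lower bounds

### 5.1 Main theorem

Let $\lambda(G)$ be the maximum of $\big(\sum_{v\in A}|\mathrm{fa}(v)|-n\big)/|A|$ over nonempty sets $A$ of $\prec$-maximal nodes.

**Theorem 5.1 (Size of representations).** *For every fixed DAG $G$, the following hold.*

1. $q^{\kappa(G)/2}\lesssim b(G,q)\lesssim q^{\kappa(G)}$.
2. *If $G$ is transitive, then $b(G,q)\gtrsim q^{\kappa(G)}$.*
3. $b(G,q)\gtrsim q^{\lambda(G)}$.

The factor $1/2$ in part 1 cannot be improved. The path $1\to2\to3$ has $\kappa=1$, and it has the same distributions as the graph of Section 3.

The proof extracts an allocation from an arbitrary representation. Fix a smallest representation, and delete its one-point factors. Put

$$I=[m],\qquad b=\log_2|\Omega|,\qquad \sigma=\log_q b,\qquad \varepsilon=\log_q\log q.$$

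Then $1\le m\le b\le q^{O(1)}$ by (1). We assume that $q$ is large. The four lemmas below are proved in Appendix B.

### 5.2 Blocks

Let $E$ be a nonempty event. The minimal nonempty sets $J$ that disintegrate $E$ partition $I$, and $E$ is the product of the corresponding sets $E_J$. We call the pairs $(J,E_J)$ the *blocks* of $E$. The blocks of a product of nonempty sets are the blocks of its parts.

Given $x\in[q]^V$, let $\beta_i(S)$ be the block of $\{X_S=x_S\}$ whose index set contains $i$. We call $i$ *active* at $v$ if $\beta_i(\mathrm{fa}(v))\ne\beta_i(\mathrm{pa}(v))$.

**Lemma 5.2 (Active factors).** *For every $x$ and $i$, the following hold.*

1. *If $i$ is not active at $v$, then $\beta_i([v])=\beta_i([v-1])$.*
2. *If $i$ is active at $v$, then $\beta_i([v-1])=\beta_i(\mathrm{pa}(v))$ and $\beta_i([v])=\beta_i(\mathrm{fa}(v))$.*
3. *If $G$ is transitive, the nodes at which $i$ is active are totally ordered by $\prec$.*

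In particular, if $u<u'$ are consecutive among the nodes at which $i$ is active, then

$$\beta_i(\mathrm{fa}(u))=\beta_i([u'-1])=\beta_i(\mathrm{pa}(u')). \tag{2}$$

### 5.3 A hard distribution

Consider *tables* $T_v\subseteq[q]^{\mathrm{fa}(v)}$, one for each node. A partial assignment $x_S$ is *legal* if $x_{\mathrm{fa}(v)}\in T_v$ whenever $\mathrm{fa}(v)\subseteq S$.

Let $y\in[q]^{\mathrm{fa}(v)}$, legal or not. A block of $\{X_{\mathrm{fa}(v)}=y\}$ is *shared* if it is also a block of $\{X_S=x'_S\}$ for some $S\not\supseteq\mathrm{fa}(v)$ and some legal $x'_S$. Otherwise it is *essential*. Define

$$K_v(y)=\{\omega:\ \omega_J\in E_J\text{ for every essential block }(J,E_J)\text{ of }\{X_{\mathrm{fa}(v)}=y\}\}.$$

This event does not depend on $T_v$. The *box* spanned by points $\omega^1,\dots,\omega^N$ is $\prod_i\{\omega^1_i,\dots,\omega^N_i\}$.

**Lemma 5.3 (Hard tables).** *There are tables and a product distribution $\mu$ on $\Omega$ with the following properties.*

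1. *We have $\mu(X_S=x_S)=\Theta(q^{-|S|})$ if $x_S$ is legal, and $\mu(X_S=x_S)=0$ otherwise.*
2. *For all $v$ and $N\ge1$, a box spanned by $N$ points of $\operatorname{supp}\mu$ meets $K_v(y)$ for only $O(Nb)$ values $y$.*

Fix these tables and $\mu$. Draw $\omega$ from $\mu$, and let $x=X(\omega)$. We measure the information that $x_S$ carries about factor $i$ by

$$\iota_i(S)=\log_q\frac{\mu(\omega_i\mid\omega_{<i},\,x_S)}{\mu(\omega_i)}.$$

Conditioned on $X_S=x_S$, the coordinates in different blocks are independent. Therefore

$$\beta_i(S)=\beta_i(S')\quad\Longrightarrow\quad\iota_i(S)=\iota_i(S'). \tag{3}$$

Also, $\iota_i(\varnothing)=0$. Call a node $v$ *large* if $|\mathrm{fa}(v)|\ge\sigma+2\varepsilon$.

**Lemma 5.4 (Informative factors).** *With probability $1-o(1)$, every large node $v$ has a factor $i(v)$ that lies in an essential block of $\{X_{\mathrm{fa}(v)}=x_{\mathrm{fa}(v)}\}$ and satisfies*

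$$\iota_{i(v)}(\mathrm{fa}(v))\ge|\mathrm{fa}(v)|-\sigma-2\varepsilon.$$

**Lemma 5.5 (Information budget).** *With probability $1-o(1)$, for all $S\subseteq S'\subseteq V$ and all $D\subseteq I$ with $|D|\le n$,*

$$\sum_{i\in D}\big(\iota_i(S')-\iota_i(S)\big)\le|S'\setminus S|+O(\varepsilon).$$

### 5.4 Proof of the main theorem

*Proof of Theorem 5.1.* The upper bound is Proposition 4.3. For the lower bounds, fix $\omega\in\operatorname{supp}\mu$ that satisfies Lemmas 5.4 and 5.5. Every restriction of $x=X(\omega)$ is legal. For large $v$, the factor $i(v)$ is active at $v$, since otherwise its block would be shared with $x_{\mathrm{pa}(v)}$.

**Shared blocks carry little information.** We claim that

$$\beta_i(\mathrm{fa}(u))\text{ is shared}\quad\Longrightarrow\quad\iota_i(\mathrm{fa}(u))\le\sigma+O(\varepsilon). \tag{4}$$

We may assume $n\ge2$, as the theorem is trivial otherwise. If $u$ is large, then $i\ne i(u)$. Apply Lemma 5.5 with $S=\varnothing$, $S'=\mathrm{fa}(u)$ and $D=\{i,i(u)\}$, and subtract the bound of Lemma 5.4. If $u$ is not large, use $D=\{i\}$.

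**The chains.** For each $i\in\{i(v):v\text{ large}\}$, list the nodes at which $i$ is active in increasing order. Cut the list between consecutive nodes $u<u'$ whenever $u\not\prec u'$. The pieces are chains. Keep each piece that contains a large node $v$ with $i(v)=i$, and truncate it after the last such node. The resulting chains cover all large nodes.

Give a chain $C$ that comes from factor $i$ the shares

$$w_{C,u}=\max\{0,\ \iota_i([u])-\iota_i([u-1])\}\qquad(u\in C).$$

Different chains through a node come from different factors. Lemma 5.5, applied to the factors with positive shares, gives $\sum_{C\ni u}w_{C,u}\le1+O(\varepsilon)$.

**The costs.** Let $C$ come from $i$, with first node $u'$ and last node $v$. By Lemma 5.2 and (3), the increments of $\iota_i$ vanish at nodes where $i$ is not active. They therefore telescope along $C$, and Lemma 5.4 gives

$$\sum_{u\in C}w_{C,u}\ \ge\ \iota_i(\mathrm{fa}(v))-\iota_i([u'-1])\ \ge\ |\mathrm{fa}(v)|-\sigma-2\varepsilon-\iota_i([u'-1]).$$

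If $i$ is not active before $u'$, then $\iota_i([u'-1])=0$, and $C$ costs at most $\sigma+2\varepsilon$.

Otherwise, let $u$ be the preceding node at which $i$ is active. The list was cut there, so $\mathrm{fa}(u)\not\subseteq\mathrm{pa}(u')$. By (2), the block $\beta_i(\mathrm{fa}(u))$ is shared. By (2)–(4), we get $\iota_i([u'-1])\le\sigma+O(\varepsilon)$. Thus $C$ costs at most $2\sigma+O(\varepsilon)$.

Cover each node that is not large by a singleton chain with share zero. Such a chain costs at most $\sigma+2\varepsilon$. Finally, divide all shares by $1+O(\varepsilon)$. This produces an allocation and changes each cost by $O(\varepsilon)$. Hence $\kappa(G)\le2\sigma+O(\varepsilon)$. Since $q^\sigma=b$ and $q^\varepsilon=\log q$, part 1 follows.

If $G$ is transitive, no list is cut, by Lemma 5.2(3). Then $\kappa(G)\le\sigma+O(\varepsilon)$, which is part 2.

**Maximal nodes.** Let $A$ be a nonempty set of $\prec$-maximal nodes, and let $v\in A$ be large. If $i(v)$ were active after $v$, then (2) would make $\beta_{i(v)}(\mathrm{fa}(v))$ shared. So $v$ is the last node at which $i(v)$ is active. The factors $i(v)$ for large $v\in A$ are therefore distinct, and $\iota_{i(v)}(V)=\iota_{i(v)}(\mathrm{fa}(v))$. Lemmas 5.4 and 5.5 give

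$$\sum_{v\in A}\big(|\mathrm{fa}(v)|-\sigma-2\varepsilon\big)\le n+O(\varepsilon),$$

where the nodes that are not large contribute negative terms. This proves part 3. ∎

**Corollary 5.6 (Dichotomy).** *If $G$ is a disjoint union of complete DAGs, its smallest representation has $q^n$ points. For every other DAG, $b(G,q)\gtrsim\sqrt q$.*

*Proof.* For the first claim, use one factor for each component. For the second, Theorem 5.1(1) suffices if $\kappa(G)\ge1$.

If $\kappa(G)<1$, every chain of an optimal allocation satisfies $\mathrm{fa}(C)=C$. Every edge then lies inside a chain, so $G$ is transitive. The chains are not pairwise disjoint, since $G$ is not a disjoint union of complete DAGs. Hence some chain has share at most $1/2$ at one of its nodes, and $\kappa(G)\ge1/2$. Now apply Theorem 5.1(2). ∎

The last row of Table 1 follows from Theorem 5.1(3). A Markov chain of order $d$ has $n-d$ maximal nodes, each with a family of size $d+1$.

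## 6 Extension: Many factors can beat few

Markov equivalent DAGs have the same representations. One might therefore expect the optimal exponent to be the minimum of $\kappa$ over the equivalence class. This is false, because Proposition 4.3 uses only a bounded number of factors.

**Theorem 6.1 (The four-node chain).** *Let $G$ be $1\to2\to3\to4$.*

1. *We have $b(G,q)\gtrsim q^{2/3}$ and $b(G,q)=O(q^{2/3}\log^4q)$.*
2. *Every representation with $m$ factors has $\log_2|\Omega|\ge2^{-m}q\log_2q$.*

The lower bound in part 1 is Theorem 5.1(3) with $A=\{2,3,4\}$. The other claims are proved in Appendix C.

The small model stores responses of $X_1$ for only some values of $X_2$, and responses of $X_4$ for only some values of $X_3$. They are kept in hash tables whose cells are separate factors. One more factor proposes pairs $(x_2,x_3)$ until it finds a pair for which both responses are stored. A failed proposal reveals information about the cells it inspects, so later proposals must avoid those cells. The construction relies on the fact that $\mathcal H(X_1\mid X_2=x_2)$ may vary with $x_2$.

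## 7 Discussion and conclusion

The cost of translating a graph into an FSM can often be reduced, but it remains exponential in a power of $q$ for every graph other than a disjoint union of complete DAGs. The savings in Proposition 4.3 come from working below the level of the given variables: one variable is assembled from several factors, and one factor serves several variables. For transitive DAGs, no other method gives a better exponent.

Our bounds concern the number of points in a model that reproduces the observational distributions exactly. They do not bound the length of a program that describes the model, and they do not address approximate representations. The exact exponent for general DAGs remains open. For the Markov chain on five nodes, our results place it between $3/4$ and $1$.

## A Proofs for Section 4

*Proof of Proposition 4.3.* Take an optimal allocation, and increase its shares until they sum to $1$ at every node. Put $q_{C,v}=\lceil q^{w_{C,v}}\rceil$. For each $v$, fix an injective code $[q]\to\prod_{C\ni v}[q_{C,v}]$ and an order of its digits.

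**The model.** There is one *player* for each chain of the allocation. There is also a *private player* for each node $v$, which we regard as an additional chain $\{v\}$.

For each $v$ and $x_{\mathrm{pa}(v)}$, we take a separate decision tree with leaf set $[q]$. It is the prefix tree of the code, in which player $C$ chooses the digit in position $C$. The exception is the tree for $x_{\mathrm{pa}(v)}=(1,\dots,1)$, which for a root is its only tree. There, the private player of $v$ first chooses between the leaf $1$ and the prefix tree of the remaining codewords.

A *strategy* selects a child at every tree vertex that the player owns. The factors are the players' sets of strategies. We compute $X_1,\dots,X_n$ in order, by following the selected children in the tree of $(v,X_{\mathrm{pa}(v)})$.

Say that a strategy *follows $x$ at $v$* if its choices agree with the path to $x_v$ in the tree of $(v,x_{\mathrm{pa}(v)})$. For player $C$, this condition is vacuous when $v\notin C$. We have $X_{[v]}=x_{[v]}$ exactly when all strategies follow $x$ at $1,\dots,v$.

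**The distributions.** Under a product distribution, let $\alpha_{C,v}(x)$ be the probability that $C$ follows $x$ at $1,\dots,v$. Whenever $P(x_{[v-1]})>0$,

$$P(x_v\mid x_{[v-1]})=\prod_{C\ni v}\frac{\alpha_{C,v}(x)}{\alpha_{C,v-1}(x)}.$$

Every node $u<v$ of a chain through $v$ has $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$. So the right side depends only on $x_{\mathrm{fa}(v)}$, and $P$ factorizes over $G$.

Conversely, any distribution on the leaves of a tree results from independent random choices at its vertices. Making all choices independently therefore realizes any given conditional distributions $P(x_v\mid x_{\mathrm{pa}(v)})$.

**The ancestor relation.** The private factor of $v$ belongs to $\mathcal H(X_v)$. For $u\neq v$, it can belong to $\mathcal H(X_u)$ only if $u$ is a descendant of $v$. It thus suffices to prove $\mathcal H(X_u)\subseteq\mathcal H(X_v)$ for every edge $u\to v$.

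Let $i\in\mathcal H(X_u)$. Take two points that differ only in factor $i$ and have different values of $X_u$. They use different trees at $v$. In both points, overwrite the choices in these two trees so that the first leads to leaf $1$ and the second to leaf $2$. The points still differ only in factor $i$, and now they have different values of $X_v$. Hence $i\in\mathcal H(X_v)$.

**The size.** For a strategy $s$ of $C$, let $Z(s)\subseteq[q]^{\mathrm{fa}(C)}$ be the set of assignments that $s$ follows at all nodes of $C$. The outcome $X$ depends on $s$ only through $Z(s)$. We may therefore identify strategies with equal $Z(s)$. This changes neither the induced distributions nor the histories $\mathcal H(X_v)$.

A private player has two strategies. For any other player, enumerate the coordinates of an element of $Z(s)$ in topological order. A node outside $C$ has at most $q$ possible values. At a node $v\in C$, the parent values are already known, so the number of possible values is at most

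$$1+\prod_{C'\ni v,\ C'\ne C}q_{C',v}=O(q^{1-w_{C,v}}),$$

where $C'$ ranges over the allocation. Thus $|Z(s)|=O(q^{\kappa(G)})$. There are $2^{O(q^{\kappa(G)}\log q)}$ subsets of $[q]^{\mathrm{fa}(C)}$ of at most this size, and there are $O(1)$ players. ∎

## B Proofs for Section 5

### B.1 Active factors

*Proof of Lemma 5.2.* Let $A,B,S\subseteq V$ be disjoint, with $A$ and $B$ d-separated by $S$. We first show that at least one of the following holds:

- (a) $\beta_i(S\cup A)=\beta_i(S)$ and $\beta_i(S\cup A\cup B)=\beta_i(S\cup B)$.
- (b) $\beta_i(S\cup B)=\beta_i(S)$ and $\beta_i(S\cup A\cup B)=\beta_i(S\cup A)$.

Let $E=\{X_S=x_S\}$ and $J=\mathcal H(X_A\mid E)$. Then $E=E_J\times E_{I\setminus J}$. On $E$, the variable $X_A$ is a function of $\omega_J$. By structural independence, $X_B$ is a function of $\omega_{I\setminus J}$. Conditioning further on $x_A$ therefore restricts only the first part of the product, and conditioning on $x_B$ restricts only the second. All resulting events are nonempty. So (a) holds if $i\notin J$, and (b) holds if $i\in J$.

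Take $A=\{v\}$, $S=\mathrm{pa}(v)$ and $B=[v-1]\setminus S$. If $i$ is not active at $v$, either alternative gives part 1. If $i$ is active, (a) fails, and (b) gives part 2.

For part 3, suppose that $i$ is active at $u<v$ and that $u\not\prec v$. By transitivity, neither node is an ancestor of the other. Let $R=\mathrm{pa}(u)\cup\mathrm{pa}(v)$. This set contains neither node and none of their descendants. Apply the alternatives with $A=\{u\}$, $S=\mathrm{pa}(u)$ and $B=R\setminus S$. Since (a) fails, (b) gives $\beta_i(R\cup\{u\})\ne\beta_i(R)$. Likewise, $\beta_i(R\cup\{v\})\ne\beta_i(R)$. But $R$ d-separates $u$ from $v$, so one of these two must be an equality. ∎

### B.2 Hard tables

*Proof of Lemma 5.3.* Include every possible entry of every table independently with probability $1/2$. We require two properties of the tables.

**Extension.** Fix $S$, $x_S$ and $u\notin S$. A value $x_u$ passes all tables $T_v$ with $u\in\mathrm{fa}(v)\subseteq S\cup\{u\}$ with probability at least $2^{-n}$. These events are independent for different values $x_u$. By the Chernoff bound and a union bound, with probability $1-o(1)$ at least $2^{-n-1}q$ values pass, simultaneously for all $S$, $x_S$ and $u$.

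**Counting.** For a list $\bar\omega\in\Omega^N$, let $Y_v(\bar\omega)$ be the set of $y$ for which $K_v(y)$ meets the box spanned by $\bar\omega$. This set is determined by the tables other than $T_v$. Given those tables, $Y_v(\bar\omega)\subseteq T_v$ has probability $2^{-|Y_v(\bar\omega)|}$.

Put $b'=b+\log_2(4n)$. The probability that some $v$, $N$ and $\bar\omega$ satisfy both $Y_v(\bar\omega)\subseteq T_v$ and $|Y_v(\bar\omega)|\ge Nb'$ is at most

$$n\sum_{N\ge1}|\Omega|^N2^{-Nb'}=n\sum_{N\ge1}(4n)^{-N}\le\tfrac13.$$

Fix tables that have the extension property and avoid this event.

Let $P$ draw each $X_v$ uniformly from the values that $T_v$ allows given its parents. Then $P$ factorizes over $G$, so some product distribution $\mu$ induces it. The support of $P$ consists of the legal $x$, each of probability $\Theta(q^{-n})$. By the extension property, every legal $x_S$ has $\Theta(q^{n-|S|})$ legal extensions. This proves part 1.

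For part 2, let $B=\operatorname{supp}\mu$, which is a product set. Take $\bar\omega\in B^N$ and $y\in Y_v(\bar\omega)$, and consider a block $(J,E_J)$ of $E=\{X_{\mathrm{fa}(v)}=y\}$. If it is essential, then $E_J$ meets $B_J$ because $K_v(y)$ meets $B$. If it is shared, then $E_J$ meets $B_J$ because it is a block of an event of positive probability.

Thus $E$ meets $B$, and so $y\in T_v$. We have shown that $Y_v(\bar\omega)\subseteq T_v$. By the choice of the tables, $|Y_v(\bar\omega)|<Nb'=O(Nb)$. ∎

### B.3 Informative factors

We first show that a random box meets any event that is not too informative about a single factor.

**Lemma B.1 (Sampling).** *Let $\mu(K)>0$ and $\nu=\mu(\cdot\mid K)$. Let $L>0$, and let $\gamma$ be the $\nu$-probability that $\nu(\omega_i\mid\omega_{<i})\le L\mu(\omega_i)$ holds for all $i$. If $N\ge L\ln(2m)$, then the box spanned by $N$ independent samples from $\mu$ meets $K$ with probability at least $\gamma/2$.*

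*Proof.* Let $f_i(a_{\le i})$ be the $\nu$-probability, given the prefix $a_{\le i}$, that the inequalities hold at all coordinates after $i$. Set it to zero for prefixes of $\nu$-probability zero. Then $f_0=\gamma$ and $f_m\le1_K$.

Choose $a_1,\dots,a_m$ in order. At step $i$, pick among the $N$ sampled values of coordinate $i$ one that maximizes $f_i$. These values are independent of the earlier steps.

Suppose that $a_{<i}$ has positive $\nu$-probability. Let $\rho(a)=\nu(a\mid a_{<i})$ if this is at most $L\mu_i(a)$, and let $\rho(a)=0$ otherwise. A set $Z\subseteq\Omega_i$ contains a sampled value with probability at least

$$1-e^{-N\mu_i(Z)}\ \ge\ 1-(2m)^{-\rho(Z)}\ \ge\ \Big(1-\frac1{2m}\Big)\rho(Z),$$

where the last step uses concavity and $\rho(Z)\le1$. Integrating over the upper level sets of $f_i(a_{<i},\cdot)$ gives

$$\mathbb E[f_i\mid a_{<i}]\ \ge\ \Big(1-\frac1{2m}\Big)\sum_a\rho(a)f_i(a_{<i},a)=\Big(1-\frac1{2m}\Big)f_{i-1}(a_{<i}).$$

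The resulting inequality is trivial for prefixes of probability zero. Hence $\mathbb E f_m\ge(1-\frac1{2m})^m\gamma\ge\gamma/2$. ∎

*Proof of Lemma 5.4.* Let $v$ be large, and put

$$L=\frac{q^{|\mathrm{fa}(v)|}}{b\log^2q}\ge1,\qquad N=\lceil L\ln(2m)\rceil=O(L\log q).$$

Fix a legal $y$, and let $\nu=\mu(\cdot\mid K_v(y))$. On the coordinates of the essential blocks, $\nu$ agrees with $\mu(\cdot\mid X_{\mathrm{fa}(v)}=y)$. The ratio $\nu(\omega_i\mid\omega_{<i})/\mu(\omega_i)$ is $q^{\iota_i(\mathrm{fa}(v))}$ at these coordinates, and it is $1$ at all others.

By Lemma B.1, the probability that no suitable factor exists, given $X_{\mathrm{fa}(v)}=y$, is at most twice the probability that the random box meets $K_v(y)$. Average over $y$ and use both parts of Lemma 5.3. The failure probability is $O(q^{-|\mathrm{fa}(v)|}Nb)=O(1/\log q)$. A union bound over $v$ finishes the proof. ∎

### B.4 The information budget

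*Proof of Lemma 5.5.* Fix $S\subseteq S'$, and condition on a legal value $x_{S'}$. Let $M_j=\mu(x_{S'}\mid x_S,\omega_{\le j})$. Then $M_0=\Theta(q^{-|S'\setminus S|})$ and $M_m=1$. By Bayes' rule,

$$\iota_i(S')-\iota_i(S)=\log_q(M_i/M_{i-1}).$$

The process $1/M_j$ is a constant multiple of the likelihood ratio $\mu(\omega_{\le j}\mid x_S)/\mu(\omega_{\le j}\mid x_{S'})$. It is therefore a nonnegative supermartingale under our conditioning.

Let $t$ be a power of two with $M_0/2<t\le1$. By the maximal inequality, the probability that $M$ falls below $2t/\log^2q$ after first being at least $t$ is at most $2/\log^2q$. There are $O(\log q)$ such values $t$. So, with probability $1-O(1/\log q)$,

$$M_k\ge M_j/\log^2q\qquad\text{for all }j\le k. \tag{5}$$

Indeed, it suffices to use the value $t$ with $t\le\max(M_0,M_j)<2t$.

The sum of $\log_q(M_i/M_{i-1})$ over all $i$ is $|S'\setminus S|+O(\varepsilon)$. The complement of $D$ consists of at most $n+1$ intervals. By (5), each of them contributes at least $-2\varepsilon$. This proves the bound for all $D$ at once. Finally, take a union bound over the $O(1)$ pairs $S\subseteq S'$. ∎

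## C Proofs for Section 6

A distribution factorizes over $1\to2\to3\to4$ if and only if

$$X_1\perp\!\!\!\perp(X_3,X_4)\mid X_2\qquad\text{and}\qquad X_4\perp\!\!\!\perp(X_1,X_2)\mid X_3. \tag{6}$$

We write $r$ for values of $X_2$ and $c$ for values of $X_3$. Sections C.1–C.3 prove the upper bound in Theorem 6.1(1) for large $q$. Section C.4 proves Theorem 6.1(2).

### C.1 The model

Put $k=\lceil q^{2/3}\rceil$, $\delta=\lceil\log_2(8kq)\rceil$ and $h=\lceil3\ln q\rceil$. We call the values of $X_2$ *left keys* and the values of $X_3$ *right keys*, and treat the two sets as disjoint. On each side, the value $1$ is the *default key*, and the other keys are *ordinary*.

Each side has its own $2k$ *cells*. We assign to every ordinary key $z$ a nonempty set $\Gamma(z)$ of at most $\delta$ cells on its side, with two properties:

- (H1) Any set of at most $k$ ordinary keys on one side can be matched to distinct cells, each key $z$ to a cell of $\Gamma(z)$.
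- (H2) Every cell lies in at most $\delta q/k$ of the sets $\Gamma(z)$.

To obtain these sets, let each key choose $\delta$ cells uniformly and independently. By Hall's theorem, (H1) fails with probability at most $\sum_{j=1}^kq^j(2k)^j2^{-\delta j}\le1/3$. By the Chernoff bound, (H2) fails with probability $o(1)$. For default keys we set $\Gamma(z)=\varnothing$.

The model has three kinds of factors.

1. **Cells.** Each cell holds a partial function from keys to $[q]$ with at most $t$ entries. The integer $t=O(\log^3q)$ is fixed below. An ordinary key $z$ is *present* if some cell of $\Gamma(z)$ has an entry for it. Its *response* is its entry in the first such cell.
2. **Default responses.** Each default key is always present. Its response is a separate factor $[q]$.
3. **The list.** One factor holds a list of at most $hk+1$ *trials*. A trial is a pair $(r,c)$ in which some subset of the two keys is marked as *tested*. We require that if $z$ is tested in one trial and $z'$ occurs in a later trial, then $\Gamma(z)\cap\Gamma(z')=\varnothing$.

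A trial *passes* if its tested keys are present. Consider the first trial that passes. If both of its keys are present, they are the values of $(X_2,X_3)$. Otherwise, or if no trial passes, we set $(X_2,X_3)=(1,1)$. The variables $X_1$ and $X_4$ are the responses of $X_2$ and $X_3$.

The model has

$$\log_2|\Omega|=O(kt\log q+hk\log q)=O(q^{2/3}\log^4q).$$

### C.2 Every induced distribution factorizes

Let $r$ be ordinary. The event $X=(x_1,r,c,x_4)$ is the intersection of two events:

- The key $r$ is present with response $x_1$.
- The key $c$ is present with response $x_4$, and the list contains a trial $(r,c)$ before which no trial passes.

The first depends only on the cells in $\Gamma(r)$. By the requirement on lists, the second depends only on the remaining factors. Under any product distribution, we thus have $P(x_1,r,c,x_4)=\phi(x_1,r)\,\psi(r,c,x_4)$ for some functions $\phi$ and $\psi$.

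The same form holds for the default key, since its response is used nowhere else. This gives the first independence in (6). The second is symmetric.

### C.3 Every factorizing distribution is induced

Let $P$ satisfy (6), and let $\pi$ be its marginal on $(X_2,X_3)$. Choose a pair $(r^*,c^*)$ with $\pi(r^*,c^*)\ge q^{-2}$. For a cell $g$, define the *load*

$$\ell(g)=\frac1k+\pi\{(r,c):g\in\Gamma(r)\cup\Gamma(c)\}+\mathbf 1[g\in\Gamma(r^*)\cup\Gamma(c^*)].$$

The loads sum to $O(\delta)$. Set $p_z=1$ for default keys, and set

$$p_z=\min\Big\{1,\ 2h\sqrt k\sum_{g\in\Gamma(z)}\ell(g)\Big\}$$

for ordinary keys. Then $p_z\ge k^{-1/2}$ for every key. By (H2) and $q\le k^{3/2}$,

$$\sum_zp_z=O(h\delta^2q/\sqrt k)=O(k\log^3q),$$

uniformly in $P$.

**The distribution of the cells.** On each side, sort the ordinary keys by decreasing $p_z$, and split them into consecutive batches of $k$ keys, the last possibly smaller. Match each batch to cells by (H1). The largest weight $p_z$ in a batch after the first is at most the average weight in the preceding batch. So the keys assigned to any one cell have total weight at most $1+\sum_zp_z/k$. We fix $t=O(\log^3q)$ to be an integer that bounds this quantity for all $P$.

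The polytope $\{p\in[0,1]^j:\sum p_z\le t\}$ has integral vertices. Each cell can therefore hold a random set of at most $t$ of its assigned keys, containing each such key $z$ with probability $p_z$. We draw these sets independently for different cells.

We draw all responses independently of these sets and of each other, from $P(x_1\mid r)$ or $P(x_4\mid c)$. For keys of probability zero, the choice is arbitrary. It remains to find a distribution on lists that gives $(X_2,X_3)$ the law $\pi$.

**Blocking.** We use only trials that test exactly their keys with $p_z<1$. Untested keys are then present almost surely. The trials of a list pass independently, and $(r,c)$ passes with probability $s(r,c)=p_rp_c\ge1/k$.

Say that a trial *blocks* a pair if one of its tested keys shares a cell with a key of that pair. A trial with $s<1$ blocks its own pair. If $r$ is tested, the pairs blocked through $r$ have $\pi$-mass at most

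$$\sum_{g\in\Gamma(r)}\ell(g)=\frac{p_r}{2h\sqrt k}\le\frac{p_rp_c}{2h}.$$

The same holds for $c$. Hence

$$\pi\{\text{pairs blocked by }(r,c)\}\le s(r,c)/h. \tag{7}$$

Every key that shares a cell with $r^*$ or $c^*$ has $p_z=1$. So $(r^*,c^*)$ is never blocked, and $s(r^*,c^*)=1$.

**The distribution of the list.** Each fixed list induces a law $\nu$ of $(X_2,X_3)$. We must show that $\pi$ lies in the convex hull of these laws. By the separating hyperplane theorem, it suffices to find, for each $f\colon[q]^2\to\mathbb R$, a list with $\mathbb E_\nu f\ge\mathbb E_\pi f$. Order the pairs by decreasing $f$. It is enough to achieve $\nu(Z)\ge\pi(Z)$ for every initial segment $Z$ of this order.

Scan the pairs in order, and append each pair that no earlier trial blocks. Stop after appending a pair with $s=1$. If the sum of $s$ over the list reaches $h$ before that happens, append $(r^*,c^*)$ and stop.

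The resulting list satisfies the disjointness requirement and has at most $hk+1$ trials. It respects the order and contains no pair after $(r^*,c^*)$. Its last trial passes almost surely.

If $Z$ contains the last trial, then $\nu(Z)=1$. Otherwise $Z$ omits $(r^*,c^*)$, so $\pi(Z)\le1-q^{-2}$. Let $\Sigma$ be the sum of $s$ over the trials in $Z$. Either $\Sigma\ge h$, or every pair of $Z$ has been scanned and is blocked by a trial in $Z$. In both cases $\Sigma\ge h\pi(Z)$, using (7) in the second. Therefore

$$\nu(Z)\ \ge\ 1-e^{-\Sigma}\ \ge\ 1-e^{-h\pi(Z)}\ \ge\ \pi(Z).$$

The last step holds because $1-e^{-ha}-a$ is concave in $a$ and is nonnegative at $a=0$ and at $a=1-q^{-2}$. Thus the model represents $G$. ∎

### C.4 Models with few factors

*Proof of Theorem 6.1(2).* Let $J_r=\mathcal H(X_1\mid X_2=r)$ and $J'_c=\mathcal H(X_4\mid X_3=c)$.

By (6), conditioning the event $\{X_2=r\}$ further on $X_3=c$ restricts only its part outside $J_r$. Hence $\mathcal H(X_1\mid X_2=r,X_3=c)=J_r$. Symmetrically, $\mathcal H(X_4\mid X_2=r,X_3=c)=J'_c$. Since $X_1$ and $X_4$ are structurally independent given $(X_2,X_3)$, we have $J_r\cap J'_c=\varnothing$ for all $r$ and $c$.

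There is a set $R$ of at least $2^{-m}q$ values $r$ with a common history $J$. Likewise, there is a set $R'$ of at least $2^{-m}q$ values $c$ with a common history $J'$. For $r\in R$, write $\{X_2=r\}=E_r\times F_r$ with $E_r\subseteq\Omega_J$. For $c\in R'$, let $E'_c$ be the projection of $\{X_3=c\}$ to $J'$.

Suppose that $E_r\cap E_{r'}=\varnothing$ for some $r,r'\in R$, and that $E'_c\cap E'_{c'}=\varnothing$ for some $c,c'\in R'$. Some product distribution makes $(X_2,X_3)$ uniform on $\{(r,c),(r',c')\}$. Take points $\omega$ and $\omega'$ of its support with these two outcomes. The point that agrees with $\omega$ on $J$ and with $\omega'$ elsewhere is also in the support. It has $X_2\ne r'$ and $X_3\ne c$, which is a contradiction.

By the symmetry of (6), we may therefore assume that the sets $E_r$ for $r\in R$ intersect pairwise. The events $\{X_2=r\}$ are disjoint, so the sets $F_r$ are pairwise disjoint.

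Let $f\colon R\to[q]$ be arbitrary. Choose a product distribution under which $X_2$ is uniform on $R$ and $X_1=f(X_2)$, and fix a point $\omega$ of its support. For each $r\in R$, take a support point $\omega^r$ with $X_2=r$.

The point that agrees with $\omega$ on $J$ and with $\omega^r$ elsewhere is in the support, so its value of $X_2$ lies in $R$. That value is $r$, because the sets $F_{r'}$ are disjoint. Its value of $X_1$ is then $f(r)$. On $\{X_2=r\}$, however, $X_1$ is a fixed function of the coordinates in $J$.

Thus $\omega_J$ determines all of $f$. It follows that $|\Omega|\ge q^{|R|}\ge q^{2^{-m}q}$. ∎
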